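\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{Open}{Open question}

\newcommand{\dimh}{\dim_{\mathrm{H}}}
\newcommand{\dimfs}{\dim_{\mathrm{FS}}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cov}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The finite-state point to set principle by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mayordomo's point-to-set principle says that the Hausdorff dimension
of a set $A\subseteq[0,1)$ is the least finite-state dimension that $A$
has relative to an enumeration of a countable dense set. Her proof
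rests on the point-to-set principle of Lutz and Lutz, and hence on
Kolmogorov complexity with oracles.

We give a short proof from the definition of Hausdorff dimension. We
weight the points of the dense set using one sequence of covers of
$A$, and list them from heaviest to lightest. This list is an optimal
enumeration. It is a bijection onto any prescribed countable dense
subset of $[0,1)$, and it needs only the identity transducer.
\end{abstract}

\section{Introduction}

Finite-state dimension \cite{FSD} measures the density of information
in a sequence as seen by finite automata. Mayordomo \cite{May}
relativized it by letting an arbitrary enumeration of a countable
dense set decide which real number each string names. Her main
theorem states that, for every $A\subseteq[0,1)$, minimizing over
enumerations gives the Hausdorff dimension of $A$. The associated
notion of normality has since been studied in \cite{CGMTV,Pul}.

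The proof in \cite{May} takes an oracle supplied by the point-to-set
principle of Lutz and Lutz \cite{LuLu18} and enumerates the outputs of
a universal machine with that oracle. The work is therefore done in
\cite{LuLu18}, where a doubly indexed family of covers is stored in an
oracle and decoded by machines whose program lengths are then
estimated. Recently Miyabe \cite{Miy} separated that argument from
computability. He characterized Hausdorff dimension in $\mathbb{R}^n$
by prefix-free codes for balls, a Euclidean form of a theorem of
Ryabko \cite{Rya}. His is the closest argument to ours that we know.
For each exponent it turns a doubly indexed family of covers into
integer codeword lengths and realizes them by the converse of Kraft's
inequality. It then merges the codes for different exponents. A
further step deals with codes that are not prefix-free.

In this paper we prove Mayordomo's theorem with one sequence of covers
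and one sorting step, which handles all scales and all exponents at
once. There are no oracles, universal machines or prefix-free codes,
and no result of the papers above is used. The optimal enumeration
comes out as a reordering, without repetitions, of whichever countable
dense set is given.

The ingredients are classical, and our contribution is the shortcut
obtained by combining them. Giving the $n$th shortest string to the
$n$th most likely object, whose probability is at most $1/n$, is the
standard construction of one-to-one codes; see Wyner \cite{Wyn}. Lutz
and Lutz use the same kind of count within each separate cover.
Describing the Hausdorff dimension of a set through a measure that is
large near each of its points is the idea of Cutler's weak duality
principle \cite{Cut}. That no enumeration goes below Hausdorff
dimension is the usual Hausdorff--Cantelli covering argument, as in
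\cite{LuLu18}.

\section{Preliminaries}

Throughout, $\Sigma$ is a finite alphabet with $b\ge 2$ symbols,
$\Sigma^*$ is its set of finite strings, and $|w|$ is the length of
$w$. Logarithms are in base $b$. We put $B(q,r)=(q-r,q+r)$,
$\min\emptyset=\infty$ and $\sup\emptyset=0$.

A {\sl finite-state transducer ($\Sigma$-FST)\/} $T$ is a deterministic
finite automaton over $\Sigma$ that prints a string of $\Sigma^*$ at
each transition. Its total output on input $\pi$ is $T(\pi)$. The
one-state transducer that copies its input is denoted by $I$.

A {\sl separator\/} is a countable dense subset of $[0,1)$. An example
is the set $\D_2$ of dyadic rationals in $[0,1)$.

For $s>0$, a set $A$ is {\sl $s$-null\/} if it has countable covers
$(U_i)$ with $\sum_i(\diam U_i)^s$ arbitrarily small. A small sum
forces small diameters, so this just says that $A$ has $s$-dimensional
Hausdorff measure zero, and it implies that $A$ is $t$-null for all
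$t>s$. The {\sl Hausdorff dimension\/} of $A$ (see \cite{Fal}) is
\[\dimh(A)=\inf\{s>0 \mid A \text{ is $s$-null}\}.\]

Covers can be centered on any separator.

\begin{observation}\label{obs}
Let $D$ be a separator, $A\subseteq[0,1)$, $s>\dimh(A)$ and
$\varepsilon>0$. Then $A$ has a countable cover by intervals
$B(q_i,r_i)$ with $q_i\in D$, $r_i>0$ and $\sum_i r_i^s<\varepsilon$.
\end{observation}

\begin{proof}
Since $A$ is $s$-null, there are sets $U_i$ that cover $A$, each
meeting $A$, and numbers $r_i>2\diam U_i$ with
$\sum_i r_i^s<\varepsilon$. Take $q_i\in D$ within $r_i/2$ of a point
of $U_i\cap A$. Then $U_i\subseteq B(q_i,r_i)$.
\end{proof}

\section{Point to set principle by sorting a separator}

We first recall the relativized notions of \cite{May}. Information
content and dimension make sense for every function $f$, whether or
not its image is dense.

\begin{definition}
A function $f:\Sigma^*\to[0,1)$ whose image is a separator is called a
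{\sl separator enumerator (SE)}.
\end{definition}

\begin{definition}
For $f:\Sigma^*\to[0,1)$, a $\Sigma$-FST $T$ and $x\in[0,1)$, the
{\sl information content of $x$ at precision $\delta>0$\/} and its
{\sl lower rate\/} are
\[\K^{T,f}_\delta(x)=\min\{|\pi| : |f(T(\pi))-x|<\delta\},\qquad
\rho^{T,f}(x)=\liminf_{\delta\to0^+}
\frac{\K^{T,f}_\delta(x)}{\log(1/\delta)}.\]
\end{definition}

\begin{definition}
The {\sl $f$-enumerator finite-state dimensions\/} of a point
$x\in[0,1)$ and of a set $A\subseteq[0,1)$ are
\[\dimfs^f(x)=\inf_T\rho^{T,f}(x),\qquad
\dimfs^f(A)=\inf_T\,\sup_{x\in A}\rho^{T,f}(x),\]
where $T$ ranges over all $\Sigma$-FSTs.
\end{definition}

The two equalities that end the next statement are the main theorem
of \cite{May}.

\begin{theorem}\label{main}
Let $A\subseteq[0,1)$ and let $D$ be a separator.
\begin{enumerate}
\item There is a bijection $f:\Sigma^*\to D$ such that
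$\rho^{I,f}(x)\le\dimh(A)$ for every $x\in A$.
\item Every function $f:\Sigma^*\to[0,1)$ satisfies
$\dimh(A)\le\dimfs^f(A)$.
\end{enumerate}
Consequently,
\[\dimh(A)=\min_{f\ \mathrm{SE}}\dimfs^f(A)
=\min_{f:\{0,1\}^*\to\D_2}\dimfs^f(A).\]
\end{theorem}

\begin{proof}
{\sl Part 1.} Let $d=\dimh(A)$ and $s_k=d+1/k$. For each $k\ge1$,
Observation \ref{obs} gives a countable cover $\Cov_k$ of $A$ by
intervals centered in $D$ with
\[\sum_{B(q,r)\in\Cov_k}r^{s_k}<3^{-k}.\]
For each $k$ and each $B(q,r)\in\Cov_k$, put weight $r^{s_k}$ on the
point $q$. This uses total weight at most $1/2$. Spread another $1/2$
over the countable set $D$ so that every point gets a positive share,
and let $p(q)$ be the total weight on $q$.

The weights $p(q)$ are positive and sum to at most $1$, so only
finitely many exceed any given positive number. We can therefore list
all of $D$, without repetitions, as $q_1,q_2,\ldots$ with
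$p(q_1)\ge p(q_2)\ge\cdots$. List $\Sigma^*$ as $w_1,w_2,\ldots$ in
order of length, and define
\[f(w_n)=q_n.\]
Every string shorter than $w_n$ precedes it, and each of
$q_1,\ldots,q_n$ weighs at least $p(q_n)$. Hence
\begin{equation}\label{rank}
b^{|w_n|-1}\le n\le 1/p(q_n).
\end{equation}

Let $x\in A$. For each $k$, some interval $B(q_n,\delta_k)\in\Cov_k$
contains $x$, where $n$ depends on $k$. Then
$p(q_n)\ge\delta_k^{s_k}$, so \eqref{rank} gives
\[\K^{I,f}_{\delta_k}(x)\le|w_n|\le 1+s_k\log(1/\delta_k).\]
As $k\to\infty$ we have $s_k\to d$ and $\delta_k<3^{-k/(d+1)}\to0$.
Therefore $\rho^{I,f}(x)\le d$.

{\sl Part 2.} Fix $f$, $T$ and real numbers
$t>s>\sup_{x\in A}\rho^{T,f}(x)$. It is enough to show that $A$ is
$t$-null. Given $0<\varepsilon<1$, let
$r_\pi=\min\{\varepsilon,b^{-|\pi|/s}\}$ for $\pi\in\Sigma^*$.

For each $x\in A$ there are $0<\delta<\varepsilon$ and $\pi$ with
$|f(T(\pi))-x|<\delta$ and $|\pi|<s\log(1/\delta)$. Then
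$\delta<r_\pi$. So the intervals $B(f(T(\pi)),r_\pi)$ cover $A$, and
\[\sum_{\pi\in\Sigma^*}(2r_\pi)^t
=2^t\sum_{n\ge0}\min\{b^n\varepsilon^t,\ b^{-n(t/s-1)}\}.\]
Each term on the right tends to $0$ with $\varepsilon$, and the series
is dominated by a convergent geometric series independent of
$\varepsilon$. Thus the sum tends to $0$, and $A$ is $t$-null.

Finally, the bijection of part 1 is an SE with
$\dimfs^f(A)\le\dimh(A)$. With part 2, this shows that the first
minimum exists and equals $\dimh(A)$. Taking $\Sigma=\{0,1\}$ and
$D=\D_2$ shows the same for the second, whether $f$ ranges over all
functions into $\D_2$ or only over those that are SEs.
\end{proof}

In $\dimfs^f(A)$ a single transducer has to serve the whole set. The
principle also holds when each point chooses its own.

\begin{corollary}
For every $A\subseteq[0,1)$,
\[\dimh(A)=\min_{f\ \mathrm{SE}}\ \sup_{x\in A}\dimfs^f(x).\]
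\end{corollary}

\begin{proof}
For the bijection of part 1 the supremum is at most $\dimh(A)$.
Conversely, let $f$ be any SE and let $s>\sup_{x\in A}\dimfs^f(x)$.
Then $A$ is the union of the sets
$A_T=\{x\in A\mid\rho^{T,f}(x)<s\}$, and $\dimh(A_T)\le s$ by part 2.
Up to renaming states there are countably many transducers, and a
countable union of $t$-null sets is $t$-null. So $\dimh(A)\le s$.
\end{proof}

\section{Conclusions and open questions}

Theorem \ref{main} uses only two facts about transducers: they compute
functions on strings, and the identity is one of those functions. It
therefore holds for any class of functions $\Sigma^*\to\Sigma^*$ that
contains the identity. All that an optimal enumerator needs to know
about $A$ is an order of priority on the separator.

About the space we used only the triangle inequality and a countably
infinite dense set $D$. Parts 1 and 2 thus hold, with balls in place
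of intervals, in every metric space that has such a set, as
anticipated in \cite{May}. (If $\dimh(A)=\infty$, any bijection
satisfies part 1.)

Our ordering depends on a choice of covers, and we make no claim that
it is effective.

\begin{Open}
For which sets $A\subseteq[0,1)$ is there a polynomial-time computable
bijection $f:\{0,1\}^*\to\D_2$ with $\dimfs^f(A)=\dimh(A)$?
\end{Open}

\end{document}
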